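# Anchored Ladders: Global Convergence of Multi-Tempered Free-Energy Learning with Finitely Many Walkers

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a free energy online face a feedback problem: a poor model can trap the simulations that should correct it. For the multi-tempered method VESPER, Kaplan et al. exclude this for infinite overdamped populations without replica exchange. They assume log-Sobolev and Polyak–Łojasiewicz inequalities and a learning rate $\eta$ below a threshold that depends on the initial data. We show that replica exchange gives a global theorem. Call a design *anchored* if it contains the flat and the physical tempering levels and exchanges configurations between neighboring levels. For every smooth periodic system and every finite basis, anchored VESPER converges from any initial parameter, with overdamped or inertial dynamics and any number $N\ge1$ of walkers per level. No functional inequality is assumed and no projection is used. The mean-square error decays exponentially to $O(\eta)$ at every learning rate, and to $O(\eta/N)$ below a threshold independent of the initial data. Decreasing learning rates give almost sure convergence. Anchoring is also necessary: every other design diverges on a one-parameter example, however small $\eta$ is. For neural models, we extend convergence under the Polyak–Łojasiewicz inequality to inertia, exchange and finitely many walkers.

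## 1 Introduction

The free energy of a set of collective variables (CVs) determines which states of a molecular system are stable and how high the barriers between them are. Adaptive methods estimate it while using the current estimate to bias the simulation. The estimate and the samples then depend on each other, and this dependence can work in the wrong direction. An inaccurate model creates wells, walkers caught in them report a wrong gradient, and the update may deepen the wells. A convergence theorem has to exclude this feedback.

VESPER, introduced by Kaplan, Pérez-Lemus, Hua, de Pablo and Vanden-Eijnden [1], trains one model on several tempering levels $\alpha\in[0,1]$. Each level has physical walkers in configuration space and auxiliary walkers in CV space. The convergence theorem in [1, Appendix A.6] treats infinite overdamped populations without exchange. The method itself runs finitely many inertial walkers with exchange, and its molecular applications use one physical walker per level. The theorem also assumes log-Sobolev and Polyak–Łojasiewicz (PL) inequalities near an initial sublevel set, and the admissible learning rate depends on that set.

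Our starting point is that two walkers feel no force from the model: the auxiliary walker at $\alpha=0$ and the physical walker at $\alpha=1$. They keep exploring however large the parameters become, and exchange passes their best positions to the other levels. We prove that the energy of the ladder falls to any fixed fraction of the height of the model landscape, at a rate independent of that height. This is much weaker than equilibration, but it suffices to drive large parameters back.

The results are as follows.

- **Global convergence without functional inequalities.** For models linear in their parameters, anchored VESPER converges from every initial parameter, with inertia, exchange and as few as one walker per level. The error bound is uniform in time and in the number of walkers (Theorem 1).
- **Inertia, exchange and finite populations for neural models.** For general smooth models, convergence under the PL inequality extends to all three (Theorem 2).
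- **A characterization of the stable designs.** Removing exchange or either endpoint allows divergence at every constant learning rate. With finitely many walkers this happens even when the initial model is exact (Theorem 3).

## 2 Methodology

### 2.1 Collective variables and the objective

We use thermal units and unit tori $\mathcal X=\mathbb T^d$ and $\mathcal S=\mathbb T^D$. The potential $U$ is smooth, $\varrho\propto e^{-U}$, and the CV map $s:\mathcal X\to\mathcal S$ is smooth and onto. The model $g_\theta:\mathcal S\to\mathbb R$, $\theta\in\mathbb R^p$, is smooth in both arguments.

Fix levels $0\le\alpha_1<\dots<\alpha_K\le1$ and weights $c_k>0$ with sum one. The objective of [1] is

$$
F(\theta)=\sum_kc_k\left[\frac1{\alpha_k}\log\int_{\mathcal S}e^{-\alpha_kg_\theta}\,ds+\frac1{1-\alpha_k}\log\int_{\mathcal X}e^{(1-\alpha_k)g_\theta\circ s}\,d\varrho\right],
$$

extended by continuity to $\alpha_k\in\{0,1\}$. With $P_k^\theta\propto e^{-\alpha_kg_\theta}$ and $\nu_k^\theta\propto e^{(1-\alpha_k)g_\theta\circ s}\varrho$, its gradient is

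$$
\nabla F(\theta)=\sum_kc_k\left(\mathbb E_{\nu_k^\theta}[\nabla_\theta g_\theta\circ s]-\mathbb E_{P_k^\theta}[\nabla_\theta g_\theta]\right).\tag{1}
$$

A model is *linear* if $g_\theta=\theta\cdot f$, where $1,f_1,\dots,f_p$ are linearly independent. Examples are Fourier expansions, as in variationally enhanced sampling [2], and networks whose hidden layers are held fixed. For a linear model,

$$
\nabla^2F=\sum_kc_k\left[\alpha_k\operatorname{Cov}_{P_k^\theta}(f)+(1-\alpha_k)\operatorname{Cov}_{\nu_k^\theta}(f\circ s)\right]\succ0.
$$

Along any ray, the tilted laws in (1) concentrate at the extrema of the model, so the slope of $F$ has a positive limit. Hence $F$ has a unique minimizer $\theta_*$. If the model can represent the physical free energy up to a constant, then $g_{\theta_*}$ does so [1, Proposition 1].

### 2.2 Coupled sampling, exchange and optimization

A walker in a potential $V$ follows the overdamped or the inertial dynamics,

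$$
dq=-\nabla V\,dt+\sqrt2\,dB\qquad\text{or}\qquad dq=v\,dt,\quad dv=-\nabla V\,dt-\gamma v\,dt+\sqrt{2\gamma}\,dB,\tag{2}
$$

with any friction $\gamma>0$. An *auxiliary ladder* consists of $K$ walkers $s_k$ in the potentials $\alpha_kg_{\theta_t}$. A *physical ladder* consists of $K$ walkers $x_k$ in the potentials $U-(1-\alpha_k)g_{\theta_t}\circ s$. Within a ladder, each adjacent pair proposes a swap at Poisson rate $r\ge0$ and accepts it by the Metropolis rule. Velocities travel with their positions. All noises and clocks are independent.

We run $N_s$ auxiliary and $N_x$ physical ladders and put $N=\min(N_s,N_x)$. For a function $\varphi$ defined on both types of ladder, write

$$
\langle\varphi\rangle_t=\frac1{N_s}\sum_{\text{auxiliary}}\varphi(Z_t^i)+\frac1{N_x}\sum_{\text{physical}}\varphi(Z_t^i),
$$

where $Z^i_t$ is the state of ladder $i$. In the population dynamics, denoted $N=\infty$, both means are replaced by expectations.

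At fixed $\theta$, a ladder preserves the product $\Pi^\theta$ of the Gibbs laws of its levels [1, Appendices A.3 and A.5]. We write $\langle\varphi\rangle^\theta$ for the sum of the two equilibrium expectations.

Let $h_\theta=-\sum_kc_k\nabla_\theta g_\theta(s_k)$ on auxiliary ladders and $h_\theta=\sum_kc_k\nabla_\theta g_\theta(s(x_k))$ on physical ladders. Then $\langle h_\theta\rangle^\theta=\nabla F(\theta)$, and the learning rule of [1] is

$$
\dot\theta_t=-\eta_n\langle h_{\theta_t}\rangle_t,\qquad n\le t<n+1.\tag{3}
$$

The learning rates $\eta_n$ are positive and nonincreasing. The initial parameter $\theta_0$ and the initial positions are arbitrary. The initial velocities are independent and Maxwellian.

We call $(\alpha_k,c_k,r)$ the *design*. It is **anchored** if

$$
\alpha_1=0,\qquad\alpha_K=1,\qquad r>0.
$$

### 2.3 Global convergence of anchored ladders

> **Theorem 1 (Global convergence).** Consider a linear model and an anchored design, with overdamped or inertial walkers. For every $\bar\eta>0$ there are $c,C,\eta_*>0$, independent of the numbers of ladders and of the initial data, such that the following hold for $1\le N\le\infty$ and all $t\ge0$.
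>
> (i) For every constant learning rate $\eta\le\bar\eta$,
> $$\mathbb E|\theta_t-\theta_*|^2\le C\left(e^{|\theta_0|-c\eta t}+\eta\right).$$
>
> (ii) For every constant learning rate $\eta\le\eta_*$ and every $|\varphi|\le1$,
> $$\mathbb E|\theta_t-\theta_*|^2\le C\left(e^{|\theta_0|-c\eta t}+\frac\eta N\right),\qquad\mathbb E\left|\langle\varphi\rangle_t-\langle\varphi\rangle^{\theta_*}\right|^2\le C\left(e^{|\theta_0|-c\eta t}+\frac1N\right).$$
>
> (iii) If $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$, then $\theta_t\to\theta_*$ almost surely.

Since $\nabla^2F$ is bounded, the parameter bounds also hold for $F(\theta_t)-F(\theta_*)$. For $N=\infty$, part (ii) gives exponential convergence of the model, and of the sampling laws in total variation. A transient of length proportional to $|\theta_0|/\eta$ is unavoidable, because the parameters move at speed $O(\eta)$.

For a linear model, the log-Sobolev and PL inequalities hold on each bounded set of parameters, but not uniformly. The log-Sobolev constants can decay exponentially in $|\theta|$. The PL inequality fails globally, since $\nabla F$ is bounded and $F$ is not. Finitely many walkers can carry the parameters out of any sublevel set, so this degeneration cannot be avoided by a good initialization.

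### 2.4 Nonlinear models

For a general model the objective may have spurious local minima, and we retain the PL assumption of [1].

> **Theorem 2 (General models).** Take any smooth model, any design and either dynamics in (2). Suppose that $F_*=\inf F>-\infty$ and that, for some $F_1>F(\theta_0)$, the set $\mathcal O=\{F<F_1\}$ satisfies:
>
> (H1) $\nabla_sg$, $\nabla_\theta g$, $\nabla_s\nabla_\theta g$ and $\nabla_\theta^2g$ are bounded for $\theta$ within distance $1$ of $\mathcal O$;
>
> (H2) $|\nabla F|^2\ge2\mu(F-F_*)$ on $\mathcal O$, with $\mu>0$.
>
> Then there are $C,\eta_*>0$, independent of the numbers of ladders, such that the following hold for every constant $\eta\le\eta_*$.
>
> (i) If $N=\infty$, then
> $$F(\theta_t)-F_*+\sup_{|\varphi|\le1}\left|\langle\varphi\rangle_t-\langle\varphi\rangle^{\theta_t}\right|^2\le Ce^{-\eta\mu t}.$$
>
> (ii) If $N<\infty$ and $\tau$ is the first integer time with $\theta_\tau\notin\mathcal O$, then
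> $$\mathbb E\left[(F(\theta_n)-F_*)\mathbf 1_{\tau>n}\right]\le C(e^{-\eta\mu n}+\eta),\qquad\mathbb P(\tau\le n)\le C\eta^2n.$$

Assumption (H1) is automatic when $\mathcal O$ is bounded. By (ii), a run of length $(\eta\mu)^{-1}\log(1/\eta)$ reaches mean error $O(\eta)$ outside an event of probability $O(\eta\log(1/\eta))$.

### 2.5 Related work

**Adaptive biasing.** Exponential convergence is known for mean-field versions of the adaptive biasing force and potential methods [3–5], including a kinetic scheme [4]. There the bias is a function of the current law. Benaïm and Bréhier [6] prove consistency for a bias built from an occupation measure. In VESPER the bias integrates a gradient and has no a priori bound.

**Stochastic approximation with Markov noise.** The loss of ergodicity at large parameters is a classical difficulty. Younes [8] handles it with sufficiently small steps of order $1/n$, and Andrieu, Moulines and Priouret [9] with reprojections. Andrieu, Tadić and Vihola [10] combine a Lyapunov function for the parameter with one for the chain, weighted by the step size. We borrow this construction, and the new ingredient is the drift estimate for the ladder that makes it applicable. Near the minimizer we use the Poisson-equation corrector [7], of which Theorem 2(ii) is a fairly direct application. Our use of relative entropy to control empirical averages follows the mean-field literature [11].

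**Tempering in energy-based learning.** Parallel tempering has long been observed to improve the training of Boltzmann machines [12]. At fixed parameters, its mixing is bounded in [13] with constants exponential in the parameters, in [14] for mixtures, and in [15] under an assumption of efficient local exploration. Dong and Tong [16] use an exploring chain to pass good points to a descending one, which is the mechanism behind our energy estimate. Uniform-in-time bounds for a noisy form of persistent contrastive divergence are proved in [17], under moment and stability assumptions on the coupled system. We know of no earlier proof that exchange stabilizes the learning dynamics.

**Descent–ascent dynamics.** The population equations of [1] form a descent–ascent flow. Related mean-field flows converge under a separation of timescales [18], and may oscillate without one [19]. Theorem 1(ii) also uses a separation, but one that is independent of the initial data.

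## 3 An analytic landscape: anchoring is necessary

Take $\mathcal X=\mathcal S=\mathbb T$, the identity CV map, $U=0$ and $g_\theta=\theta f$. The physical free energy is flat and $\theta_*=0$. Choose $f$ smooth and odd, with $0\le f\le1$ on $[0,\frac12]$ and

$$
f(\tfrac14+y)=1-\epsilon+\epsilon y^2\qquad(|y|\le\tfrac18).\tag{4}
$$

Thus $f$ has a local minimum of high value at $\frac14$ and a local maximum of low value at $-\frac14$. For $\theta>0$, the first traps auxiliary walkers and the second traps physical walkers. Trapped walkers increase $\theta$, which deepens both traps. This is a diffusion version of the two-state instability discussed in [8] and [10, Section 1].

> **Theorem 3 (Divergence without anchoring).** Fix a design that is not anchored, and use overdamped walkers. There is $\epsilon>0$ such that the following hold for every constant $\eta>0$.
>
> (i) With finitely many ladders, and from every initial state, $\liminf_{t\to\infty}\theta_t/t>0$ with positive probability.
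>
> (ii) For $N=\infty$, there are an initial parameter and smooth initial densities such that $\theta_t\ge\epsilon\eta t$ for all $t$.

Theorems 1 and 3 give an exact criterion for overdamped walkers. *A design keeps $\mathbb E|\theta_t|^2$ bounded in time, for every system, linear model and initial state, if and only if it is anchored.*

For the interior levels considered in [1], this example satisfies the assumptions of the convergence theorem there. Part (ii) shows that the learning-rate threshold of that theorem cannot be made independent of the initial data. Part (i) shows that the stopping time in Theorem 2(ii) cannot be dropped.

## 4 Discussion and conclusion

Replica exchange was included in VESPER to speed up exploration. Together with the two endpoint levels, it also decides whether learning is globally stable. Any design with exchange can be anchored by adding at most two levels, of arbitrarily small weight. None of the ladders tested in [1] contains $\alpha=0$. Theorem 3 is a worst-case statement about plain gradient descent and does not imply that those runs are unstable.

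Several limitations remain. The global theorem is for linear models, and for neural networks we still need the PL inequality. We work on tori, whereas the conditional theorem of [1] allows other domains and has explicit constants. Our constants depend on the dimension and on the barriers of $U$, so they do not quantify the acceleration due to biasing. We do not know whether the anchored population dynamics converges exactly when $\eta>\eta_*$. Time discretization, batch reuse and adaptive optimizers are not treated.

## A Proofs

The positive constants $c,C$ may change from line to line. They never depend on time, on the numbers of ladders or on the learning rates $\eta_n\le\bar\eta$. In the proof of Theorem 1 they are also independent of the initial data.

We write $\mathbb E_t$ for expectation given the past up to time $t$. When $N=\infty$, the parameter and the averages $\langle\cdot\rangle_t$ are deterministic, and each conditional estimate for one ladder is integrated against the law of that ladder. For linear models we put $R=|\theta-\theta_*|$, $R_t=|\theta_t-\theta_*|$ and $h=h_\theta$.

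### A.1 Ladder notation and changes of measure

Order the levels of a ladder by increasing exponent $b_k$, where $b=\alpha$ for auxiliary ladders and $b=1-\alpha$ for physical ladders. The state is $z=(q_1,\dots,q_K,v)$, where $v$ collects all velocities and is zero in the overdamped case. Put $w(z)=1+|v|$ and $\|\varphi\|_w=\sup|\varphi|/w$.

Up to a constant, walker $k$ feels the potential $U_0+b_kE_\theta$, where

$$
(U_0,E_\theta)=(0,\ g_\theta-\min g_\theta)\qquad\text{or}\qquad(U_0,E_\theta)=(U,\ \max g_\theta-g_\theta\circ s),
$$

according to the type. In both cases $\min E_\theta=0$. Define

$$
H_\theta(z)=\sum_kb_kE_\theta(q_k)+\tfrac12|v|^2,\qquad\Delta_k^\theta=(b_{k+1}-b_k)\left(E_\theta(q_{k+1})-E_\theta(q_k)\right).
$$

A swap of levels $k$ and $k+1$ changes $H_\theta$ by $-\Delta_k^\theta$. Accepted swaps have intensity $r\min(1,e^{\Delta_k^{\theta_t}})$. The *path* of a ladder records its states and its accepted swaps.

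We use three standard inequalities for $\mathcal K=\mathrm{KL}(\mathsf P\|\mathsf Q)$:

$$
\mathbb E_{\mathsf P}Y\le\mathcal K+\log\mathbb E_{\mathsf Q}e^Y,\tag{A.1}
$$

$$
\mathsf Q(A)\ge\exp\left(-(\mathcal K+1)/\mathsf P(A)\right),\tag{A.2}
$$

$$
|\mathbb E_{\mathsf P}Y-\mathbb E_{\mathsf Q}Y|\le\sqrt{\mathcal K}\left(\|Y\|_{L^2(\mathsf P)}+\|Y\|_{L^2(\mathsf Q)}\right).\tag{A.3}
$$

The first is the Gibbs variational inequality. The second follows from it with $Y=-\mathbf 1_A\log\mathsf Q(A)$. The third follows from Cauchy–Schwarz and $\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2\le\mathcal K$.

Fix an interval $[t_0,t_1]$ of bounded length and a parameter $\vartheta$ known at time $t_0$. Let $\mathsf P$ be the conditional law of the path of one ladder on this interval. Let $\mathsf Q$, $\mathsf Q^0$ and $\mathsf Q^1$ be its laws from the same state with the parameter frozen at $\vartheta$ and, respectively, Metropolis swaps, no swaps, and every proposal accepted.

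**Proposition S1 (Comparison of path laws).** *Suppose that $\vartheta$ and $\theta_t$ stay in a convex set on which $\nabla_\theta g$ and $\nabla_s\nabla_\theta g$ are bounded.*

*(a) We have $\mathrm{KL}(\mathsf P\|\mathsf Q)\le C\,\mathbb E_{t_0}\int_{t_0}^{t_1}|\theta_t-\vartheta|^2dt$. For the joint law of $m$ ladders, compared with independent frozen ladders, the bound is multiplied by $m$.*

*(b) If $|\theta_t-\vartheta|\le C$ along every path, then $\mathrm{KL}(\mathsf P\|\mathsf Q^1)+\mathrm{KL}(\mathsf Q^0\|\mathsf P)\le C$.*

*(c) Consider a walker without swaps whose force is bounded by a fixed constant. After a time $t\in[\epsilon,1]$, it lies in any prescribed ball of radius $\rho$ with probability at least $c(\epsilon,\rho)>0$, whatever its initial position and velocity.*

*Proof.* Consider two laws of the whole system that differ only in the forces $\mathfrak f,\mathfrak f'$ and the swap intensities $j_k,j_k'$ of the selected ladders. Under both, the parameter is the same functional of the paths. Girsanov's formula for diffusions and point processes [20] bounds their relative entropy by

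$$
\mathbb E\int_{t_0}^{t_1}\sum_{\text{selected}}\Big[C|\mathfrak f-\mathfrak f'|^2+\sum_k\ell(j_k,j_k')\Big]dt,\qquad\ell(j,j')=j\log\frac j{j'}-j+j',
$$

where the expectation is under the first law. Passing to marginals can only decrease the entropy.

The forces and the logarithms of the Metropolis probabilities are uniformly Lipschitz in $\theta$. Since $\ell(j,j')\le\frac12\max(j,j')\log^2(j/j')$, this gives (a). Since $\ell(j,r)\le r$ and $\ell(0,j)\le r$ for $j\le r$, it also gives (b).

For (c), the position of a force-free walker is a wrapped Gaussian whose covariance does not depend on the initial state. Its density is therefore bounded below. Its relative entropy with respect to the forced walker is bounded, so (A.2) applies. ∎

The same bound for two deterministic parameter paths shows that Picard iteration for the population dynamics is a contraction on short intervals. The finite system is well posed because its coefficients are smooth and its jump rates are bounded.

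We also need two bounds on velocities. Follow each walker through its swaps and solve the linear equation for $v$ in (2). If the forces are bounded by a constant on $[t_0,t]$, then

$$
|v_t|\le e^{-\gamma(t-t_0)}|v_{t_0}|+C+|G|,\tag{A.4}
$$

where $G$ is a centered Gaussian vector with covariance at most the identity, independent of the past at $t_0$.

For a linear model, the force at time $t'\le t$ is at most $C(1+R_t+t-t')$. Solving from time zero gives $|v_t|\le|O_t|+C(1+R_t)$, where the $O_t$ are standard Gaussian vectors, independent across ladders. With $\zeta_t=\big|\langle|O|^2\rangle_t-\mathbb E\langle|O|^2\rangle_t\big|$, we obtain

$$
\langle w^2\rangle_t\le C(1+R_t^2+\zeta_t),\qquad\mathbb E\zeta_t^2\le C/N.\tag{A.5}
$$

For a general model, (A.5) holds without $R_t^2$ as long as the forces have remained bounded.

### A.2 Frozen dynamics and the corrector

Let $T_t^\theta$ be the semigroup of a ladder at fixed $\theta$, and set

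$$
u_\theta=\int_0^\infty(T_t^\theta h_\theta-\Pi^\theta h_\theta)\,dt.
$$

**Proposition S2 (Local mixing).** *Let $\mathcal B$ be a ball of parameters on which the derivatives in (H1) are bounded. For $\theta,\theta'\in\mathcal B$,*

$$
\|T_t^\theta\varphi-\Pi^\theta\varphi\|_w\le Ce^{-at}\|\varphi\|_w,\qquad\|u_\theta\|_w\le C,\qquad\|u_\theta-u_{\theta'}\|_w\le C|\theta-\theta'|.\tag{A.6}
$$

*If the parameter cannot leave $\mathcal B$ during $[n,n+1]$, then*

$$
\left|\mathbb E_n\Big[\int_n^{n+1}\langle h_{\theta_n}\rangle_tdt+\langle u_{\theta_n}\rangle_{n+1}\Big]-\langle u_{\theta_n}\rangle_n-\nabla F(\theta_n)\right|\le C\langle w\rangle_n\Big(\mathbb E_n\max_{[n,n+1]}|\theta_t-\theta_n|^2\Big)^{1/2}.\tag{A.7}
$$

*The constants $a,C>0$ depend on $\mathcal B$ only through its radius and the derivative bounds.*

*Proof.* We use Harris's theorem in the following form [21, 22]. Suppose that a Markov kernel satisfies $Tw\le\rho w+C$ with $\rho<1$. Suppose also that, for each $M$, there is $c_M>0$ such that $|T(z,A)-T(z',A)|\le1-c_M$ for all $A$ whenever $w(z),w(z')\le M$. Then $T^n$ converges geometrically to its invariant law in the operator norm of $\|\cdot\|_w$, with constants that depend only on those in the hypotheses.

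For $T=T_1^\theta$, the first hypothesis follows from (A.4). For the second, let $\sigma$ be the uniform law on $\{|v|\le1\}$. Started in $\{w\le M\}$, a ladder without forces or swaps has at time one a law that dominates a fixed multiple of $\sigma$. Its relative entropy with respect to the frozen ladder is bounded, by the Girsanov bound above. So (A.2) gives $T(z,A)\ge c_M$ whenever $\sigma(A)\ge\frac12$. Applying this to $A$ or to its complement verifies the second hypothesis. The first two bounds in (A.6) follow.

The maps $\theta\mapsto h_\theta$ and $\theta\mapsto\Pi^\theta$ are Lipschitz in the weighted norms, by their explicit forms. So is $\theta\mapsto T_t^\theta$ for $t\le1$, by the Girsanov bound, (A.3) and (A.4). Moreover,

$$
(I-T_1^\theta)u_\theta=\int_0^1(T_t^\theta h_\theta-\Pi^\theta h_\theta)\,dt,\qquad\Pi^\theta u_\theta=0.
$$

Thus $\tilde u=u_\theta-u_{\theta'}$ satisfies $\|(I-T_1^\theta)\tilde u\|_w+|\Pi^\theta\tilde u|\le C|\theta-\theta'|$. The identity $\tilde u-\Pi^\theta\tilde u=\sum_{n\ge0}T_n^\theta(I-T_1^\theta)\tilde u$ gives the third bound.

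The displayed equation for $u_\theta$ also shows that the left side of (A.7) vanishes for frozen ladders. For each ladder, the functional inside the expectation has $L^2$ norm at most $Cw(Z_n)$ under both $\mathsf P$ and $\mathsf Q$, by (A.4). Proposition S1(a) and (A.3) now give (A.7). ∎

### A.3 Energy relaxation at arbitrary parameters

In Sections A.3–A.5 the model is linear and the design is anchored. In particular, $b_1=0$ for both types of ladder. Fix $n$ and abbreviate

$$
L=1+|\theta_n|,\qquad E=E_{\theta_n},\qquad\Delta_k=\Delta_k^{\theta_n},\qquad H_t=H_{\theta_n}(Z_t).
$$

Then $0\le E\le CL$ and $|\nabla E|\le CL$. Along every path, $|\theta_t-\theta_n|\le C$ on $[n,n+1]$.

**Proposition S3 (Uniform energy drift).** *For $n\le t\le t'\le n+1$,*

$$
\mathbb E_n[H_{t'}-H_t]+c\int_t^{t'}\mathbb E_n\Big[|v|^2+\sum_k\Delta_k^+\Big]\le C\log(2L).\tag{A.8}
$$

*For every $\epsilon>0$ there are $\Lambda_\epsilon,C_\epsilon>0$, independent of $\theta_n$, such that*

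$$
\Lambda_\epsilon\left(\mathbb E_nH_{n+1}-H_n\right)\le-H_n+\epsilon L+C_\epsilon.\tag{A.9}
$$

*Proof.* Split $H_{t'}-H_t$ into the sum of its jumps and a continuous part $H^{\mathrm c}$.

*Jumps.* The jumps have compensator rate $-r\sum_k\Delta_k\min(1,e^{\Delta_k'})$, where $\Delta_k'$ is evaluated at the current parameter. We have $|\Delta_k-\Delta_k'|\le C$, and $-x\min(1,e^x)\le1-x^+$ for all real $x$. The rate is therefore at most $C-r\sum_k\Delta_k^+$.

*Continuous part, inertial case.* The force on walker $k$ differs from $-b_k\nabla E$ by a bounded amount. By Itô's formula, the drift of $H^{\mathrm c}$ is at most $C+C|v|-\gamma|v|^2\le C-\frac\gamma2|v|^2$.

*Continuous part, overdamped case.* Here Itô's formula produces a Laplacian of order $L$, which is too large. We first show that one walker in a fixed potential $V$ on $\mathbb T^m$, with $|\nabla V|\le CL$, satisfies

$$
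\mathbb E_qe^{V(q_t)-V(q)}\le CL^m\qquad\text{for all }t\text{ and }q.\tag{A.10}
$$

By reversibility, the left side equals $\rho_t(q)=\int p_t(y,q)\,dy$, the density at time $t$ from a uniform start. The number $M=\sup_t\|\rho_t\|_\infty$ is finite, by comparison with the invariant density. Apply Duhamel's formula to $\partial_t\rho=\Delta\rho+\nabla\cdot(\rho\nabla V)$ from time $(t-\delta)^+$, with $\delta\le1$. The heat-kernel bounds give

$$
M\le C\delta^{-m/2}+CL\sqrt\delta\,M.
$$

Taking $\delta=c/L^2$ with $c$ small proves (A.10).

Now use $\mathsf Q^1$ on $[t,t']$, with $\vartheta=\theta_n$. Under this law the swap times are independent of the Brownian motions. Condition on them, and let $J$ be their number. Apply (A.10) to every walker on each of the $J+1$ intervals. Since $U_0$ is bounded, we obtain

$$
\mathbb E_{\mathsf Q^1}\exp\left(H^{\mathrm c}-C(J+1)\log(2L)\right)\le1.
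$$

By (A.1), Proposition S1(b) and $\mathbb E_{\mathsf P}J\le rK$, it follows that $\mathbb E_{\mathsf P}H^{\mathrm c}\le C\log(2L)$. This proves (A.8) for both dynamics.

*Exploration.* Fix $\epsilon\in(0,1)$ and $t\in[n+\epsilon,n+1]$. Use the path laws on $[t-\epsilon,t]$, with $\vartheta=\theta_n$. We claim that

$$
\mathbb E_{\mathsf P}E(q_2(t))\le C\epsilon L+C_\epsilon\,\mathbb E_{\mathsf P}\Delta_1^+(t),\tag{A.11}
$$

where $C$ does not depend on $\epsilon$. Let $A$ be the event that no swap occurs in the interval and $E(q_2(t))>2\epsilon L$. A swap has probability at most $rK\epsilon$, so (A.11) holds if $\mathsf P(A)<\epsilon$.

Suppose that $\mathsf P(A)\ge\epsilon$. Proposition S1(b) and (A.2) give $\mathsf Q^0(A)\ge\mathsf Q^1(A)\ge c_\epsilon$. Under $\mathsf Q^0$ the walkers are independent, and the force on the first is $-\nabla U_0$. The set $\{E\le\epsilon L\}$ contains a ball of radius $c\epsilon$. By Proposition S1(c), the event

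$$
A'=A\cap\{E(q_1(t))\le\epsilon L\}
$$

has $\mathsf Q^0(A')\ge c_\epsilon$. The other entropy bound in Proposition S1(b), together with (A.2), gives $\mathsf P(A')\ge c_\epsilon$. On $A'$ we have $\Delta_1(t)\ge b_2\epsilon L$. Hence $\mathbb E_{\mathsf P}\Delta_1^+(t)\ge c_\epsilon L$, and (A.11) follows because $E\le CL$.

*Conclusion.* For $k\ge2$ we have $E(q_k)\le E(q_2)+C\sum_j\Delta_j^+$, and the position $q_1$ does not enter $H$. Integrate (A.11), use $E\le CL$ on $[n,n+\epsilon]$, and apply (A.8). For some $M_\epsilon>0$ this gives

$$
\int_n^{n+1}\mathbb E_nH_t\,dt\le C\epsilon L+M_\epsilon\left(H_n-\mathbb E_nH_{n+1}+C\log(2L)\right).
$$

By (A.8) on $[t,n+1]$, the left side is at least $\mathbb E_nH_{n+1}-C\log(2L)$. Therefore

$$
(1+M_\epsilon)(\mathbb E_nH_{n+1}-H_n)\le-H_n+C\epsilon L+C_\epsilon\log(2L).
$$

Since $\log(2L)=o(L)$, rescaling $\epsilon$ proves (A.9). ∎

Put $I_n=\int_n^{n+1}\langle h\rangle_tdt$, so that $\theta_{n+1}=\theta_n-\eta_nI_n$.

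**Corollary S4 (Restoring drift).** *There are $\Lambda,c>0$ and $R_1\ge1$ such that, whenever $R_n\ge R_1$,*

$$
-(\theta_n-\theta_*)\cdot\mathbb E_nI_n+\Lambda\left(\mathbb E_n\langle H_{\theta_n}\rangle_{n+1}-\langle H_{\theta_n}\rangle_n\right)\le-cR_n-\langle H_{\theta_n}\rangle_n.
$$

*Proof.* Let $\omega=\max g_{\theta_n}-\min g_{\theta_n}$. Linear independence gives $\omega\ge c|\theta_n|$. With each weight attached to its level,

$$
-\theta_n\cdot\langle h\rangle_t=-\omega+\Big\langle\sum_kc_kE(q_k)\Big\rangle_t.
$$

We have $0\le E\le\omega$ and $|\nabla E|\le C\omega$, so $\{E\le\omega/2\}$ contains a ball of fixed radius. With probability $e^{-r(K-1)}$, a ladder proposes no swap during $[n,n+1]$. Its first walker then moves independently of the model. Proposition S1(c) gives a constant $\kappa>0$ such that

$$
\int_n^{n+1}\mathbb E_nE(q_1(t))\,dt\le(1-\kappa)\omega.
$$

The first walkers of the two types belong to the different levels $\alpha=0$ and $\alpha=1$, so their weights sum to at most one. The other walkers contribute at most $C\langle H_{\theta_n}\rangle_t$. Using (A.8) and the boundedness of $\theta_*\cdot h$, we obtain

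$$
-(\theta_n-\theta_*)\cdot\mathbb E_nI_n\le-c'L+C'\langle H_{\theta_n}\rangle_n+C.
$$

Average (A.9) over the ladders of each type, with $\epsilon=c'/(4C'+4)$, and add $C'+1$ times the result. The right side becomes $-c'L/2-\langle H_{\theta_n}\rangle_n+C$. This proves the claim for $R_1$ large. ∎

### A.4 A joint Lyapunov function

We correct a function of the parameter by $u_\theta$ near the minimizer and by the ladder energy far from it. For $0<\lambda\le1$, let

$$
\Phi(\theta)=\frac{\cosh(\lambda R)-1}{\lambda^2},\qquad\psi(\theta)=\frac{\sinh(\lambda R)}{\lambda R}.
$$

Elementary calculation gives

$$
\nabla\Phi=\psi\,(\theta-\theta_*),\qquad\|\nabla^2\Phi\|\le(1+\lambda R)\psi,\qquad|\nabla\log\psi|\le\lambda,\qquad\tfrac12R^2\le\Phi\le R\psi/\lambda.\tag{A.12}
$$

Let $\chi(\theta)\in[0,1]$ be smooth, equal to one for $R\le R_1$ and to zero for $R\ge R_1+1$. With $\Phi$, $\psi$ and $\chi$ evaluated at $\theta_n$, define

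$$
X_n=\Phi+\eta_n\Lambda(1-\chi)\psi\langle H_{\theta_n}\rangle_n,\qquad S_n=-\chi\nabla\Phi\cdot\langle u_{\theta_n}\rangle_n.
$$

Let $\xi_n=\int_n^{n+1}|\langle h\rangle_t|\,dt\le C$, so that $|\theta_t-\theta_n|\le\eta_n\xi_n$ on $[n,n+1]$. The errors will be measured by

$$
Y_n=\mathbf 1_{R_n\le R_2}\Big(R_n^2+\xi_n^2+\sum_{j=n}^{n+1}\big(|\langle u_{\theta_*}\rangle_j|^2+\zeta_j^2\big)\Big).
$$

**Proposition S5 (One-step contraction).** *For suitable $\lambda$ and $R_2$,*

$$
\mathbb E_n[X_{n+1}+\eta_nS_{n+1}]\le(1-c\eta_n)X_n+\eta_nS_n+C\eta_n^2\,\mathbb E_nY_n,\tag{A.13}
$$

*with $c\bar\eta\le\frac12$. Moreover, for $n\le t\le n+1$,*

$$
|S_n|\le CY_n,\qquad\mathbb EY_n+\mathbb ES_n^2\le C,\qquad\Phi(\theta_t)\le C(X_n+\eta_n^2Y_n).\tag{A.14}
$$

*Proof.* Write $\eta=\eta_n$ and $\Xi_\theta=-\chi\nabla\Phi\cdot u_\theta+\Lambda(1-\chi)\psi H_\theta$. Since $\eta_{n+1}\le\eta$ and $H_\theta\ge0$,

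$$
\mathbb E_n[X_{n+1}+\eta S_{n+1}]-X_n-\eta S_n\le\eta A_1+A_2+\eta A_3,
$$

where

$$
\begin{aligned}
A_1&=-\nabla\Phi(\theta_n)\cdot\mathbb E_nI_n+\mathbb E_n\langle\Xi_{\theta_n}\rangle_{n+1}-\langle\Xi_{\theta_n}\rangle_n,\\
A_2&=\mathbb E_n\left[\Phi(\theta_{n+1})-\Phi(\theta_n)+\eta\nabla\Phi(\theta_n)\cdot I_n\right],\\
A_3&=\mathbb E_n\langle\Xi_{\theta_{n+1}}-\Xi_{\theta_n}\rangle_{n+1}.
\end{aligned}
$$

Split the first term of $A_1$ with the weights $\chi$ and $1-\chi$. Then (A.7) and Corollary S4 give

$$
A_1\le-\chi\nabla\Phi\cdot\nabla F-(1-\chi)\psi\left(cR_n+\langle H_{\theta_n}\rangle_n\right)+C\eta\chi R_n\langle w\rangle_n(\mathbb E_n\xi_n^2)^{1/2}.\tag{A.15}
$$

Taylor's formula and (A.12) give $A_2\le C\eta^2(1+\lambda R_n)\psi\,\mathbb E_n\xi_n^2$.

*The case $R_n>R_2$.* Take $R_2$ so large that $\chi$ vanishes at both $\theta_n$ and $\theta_{n+1}$. We have $|H_\theta-H_{\theta'}|\le C|\theta-\theta'|$ and $\psi(\theta_{n+1})\le(1+C\lambda\eta)\psi(\theta_n)$. Together with (A.8), these give

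$$
A_2+\eta A_3\le C\eta^2\psi\left(1+\lambda R_n+\lambda\langle H_{\theta_n}\rangle_n\right),
$$

where $C$ does not depend on $\lambda$ or $R_2$. Choose $\lambda$ small and $R_2$ large, depending on $\bar\eta$, so that this is at most half of $\eta\psi(cR_n+\langle H_{\theta_n}\rangle_n)$. By (A.12), the remaining half is at least a constant times $\eta X_n$. This proves (A.13).

*The case $R_n\le R_2$.* The numbers $\lambda$ and $R_2$ are now fixed. Since $F$ is strongly convex on bounded sets, the first two terms of (A.15) sum to at most $-cX_n$. By (A.5), $R_n\langle w\rangle_n\le C(R_n+\zeta_n)$. The last term of (A.15) is therefore at most $C\eta\,\mathbb E_nY_n$. Also $A_2\le C\eta^2\mathbb E_nY_n$.

In $A_3$, use the Lipschitz bound in (A.6) for the first part of $\Xi$. The second part has Lipschitz constant at most $Cw^2$ in $\theta$, and it vanishes at both parameters unless $R_n+R_{n+1}\ge1$. Hence

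$$
A_3\le C\eta\,\mathbb E_n\Big[\xi_n\Big(|\langle u_{\theta_*}\rangle_{n+1}|+(R_n+R_{n+1})\langle w^2\rangle_{n+1}\Big)\Big]\le C\eta\,\mathbb E_nY_n.
$$

The last step uses $(R_n+R_{n+1})\langle w^2\rangle_{n+1}\le C(R_n+\xi_n+\zeta_{n+1})$. This proves (A.13).

Finally, $S_n$ vanishes for $R_n>R_2$, and otherwise $|S_n|\le CR_n(|\langle u_{\theta_*}\rangle_n|+R_n\langle w\rangle_n)$. The first two bounds in (A.14) follow from (A.5). For the third, $\Phi(\theta_t)\le C\Phi(\theta_n)$ if $R_n>R_2$, and $\Phi(\theta_t)\le C(R_n^2+\eta^2\xi_n^2)$ otherwise. ∎

### A.5 Fluctuations and the proof of Theorem 1

To obtain the factor $1/N$, we compare the walkers with ladders frozen at $\theta_*$. Let $a$ be the mixing rate in (A.6) at this parameter.

**Proposition S6 (Empirical averages).** *If $|\varphi|\le w$, then*

$$
\mathbb E\left|\langle\varphi\rangle_t-\langle\varphi\rangle^{\theta_*}\right|^2\le C\Big(e^{-at}+\frac1N+\int_0^te^{-a(t-t')}\,\mathbb E\Phi(\theta_{t'})\,dt'\Big).
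$$

*Proof.* It suffices to treat a scalar function on one type of ladder, with $N'\ge N$ copies. Take $0=t_0\le t_1<\dots<t_J=t$, with $t_1<1$ and unit steps afterwards. Set

$$
\varphi_j=T^{\theta_*}_{t-t_j}\varphi-\Pi^{\theta_*}\varphi,\qquad\beta_j=e^{-a(t-t_j)},\qquad D_j=\langle\varphi_{j+1}\rangle_{t_{j+1}}-\langle\varphi_j\rangle_{t_j}.
$$

The quantity to be estimated is $\langle\varphi_0\rangle_0+\sum_jD_j$, and $|\varphi_j|\le C\beta_jw$.

Condition on the past at $t_j$. For ladders frozen at $\theta_*$, the summands of $D_j$ are independent and centered. By (A.4), each is bounded in absolute value by $C\beta_j(w(Z_{t_j})+|G|)$. Under the frozen law, $D_j$ is thus sub-Gaussian with variance proxy $\sigma^2=C\beta_j^2\langle w^2\rangle_{t_j}/N'$, and so $\mathbb E_{\mathsf Q}e^{D_j^2/(4\sigma^2)}\le\sqrt2$. Now (A.1) and Proposition S1(a), for $N'$ ladders, give

$$
\mathbb E_{t_j}D_j^2\le C\beta_j^2\langle w^2\rangle_{t_j}\Big(\frac1N+\mathbb E_{t_j}\int_{t_j}^{t_{j+1}}R_{t'}^2\,dt'\Big).
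$$

For $N=\infty$, the same bound follows from (A.1) applied to multiples of a single summand, after optimizing the multiple and averaging.

For $j\ge1$ and $t'\in[t_j,t_{j+1}]$, (A.5) gives $\langle w^2\rangle_{t_j}\le C(1+R_{t'}^2+\zeta_{t_j})$. For $j=0$ we have $\langle w^2\rangle_0\le C(1+\zeta_0)$. Since $R^2+R^4\le C\Phi$ and $\mathbb E\zeta^2\le C/N$, it follows that

$$
\mathbb ED_j^2\le C\beta_j^2\Big(\frac1N+\int_{t_j}^{t_{j+1}}\mathbb E\Phi(\theta_{t'})\,dt'\Big).
$$

The inequality $(\sum_jD_j)^2\le C\sum_jD_j^2/\beta_j$ completes the proof. ∎

*Proof of Theorem 1.* For constant $\eta$, put $x_n=\mathbb EX_n$ and $y_n=\mathbb EY_n$. By Proposition S5, the expectations of $W_n=X_n+\eta S_n$ satisfy

$$
\mathbb EW_{n+1}\le(1-c\eta)\mathbb EW_n+C\eta^2y_n.
$$

Also $\mathbb EW_0\le Ce^{|\theta_0|}$. Iterating gives

$$
x_n\le Ce^{|\theta_0|-c\eta n}+C\eta y_n+C\eta^2\sum_{j<n}(1-c\eta)^{n-1-j}y_j.\tag{A.16}
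$$

Since $y_j\le C$, part (i) follows from (A.14).

For (ii), note that $\langle h\rangle^{\theta_*}=\nabla F(\theta_*)=0$ and $\langle u_{\theta_*}\rangle^{\theta_*}=0$. Apply Proposition S6 to $h$ and $u_{\theta_*}$, and use (A.14). This gives

$$
y_n\le C\Big(e^{-an}+\frac1N+\sum_{j\le n}e^{-a(n-j)}(x_j+\eta^2y_j)\Big).\tag{A.17}
$$

With $c$ as in (A.16), suppose that $c\eta\le a$ and let $m_n=e^{|\theta_0|-c\eta n/2}+\eta/N$. Then $m_j\le e^{c\eta(n-j)/2}m_n$ for $j\le n$. Let $\bar x$ and $\bar y$ be the maxima of $x_n/m_n$ and $y_n/m_n$ over $n\le n_0$. Inequalities (A.16) and (A.17) give

$$
\bar x\le C(1+\eta\bar y),\qquad\bar y\le C(\eta^{-1}+\bar x+\eta^2\bar y).
$$

For $\eta$ below a constant $\eta_*$, these imply $\bar x\le C$ and $\bar y\le C/\eta$, uniformly in $n_0$. Hence $\mathbb E\Phi(\theta_t)\le Cm_{\lfloor t\rfloor}$, which is the first bound in (ii). Inserting it into Proposition S6 gives the second.

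For (iii), take $\bar\eta=\eta_0$ and $W_n=X_n+\eta_nS_n$. Proposition S5 gives

$$
\mathbb E_nW_{n+1}\le W_n-c\eta_nX_n+\varepsilon_n,\qquad\varepsilon_n=C\eta_n^2\,\mathbb E_nY_n+(\eta_n-\eta_{n+1})\,\mathbb E_n|S_{n+1}|,
$$

with $\sum\mathbb E\varepsilon_n<\infty$. Thus $W_n+\sum_{j<n}(c\eta_jX_j-\varepsilon_j)$ is a supermartingale whose negative part is bounded in $L^1$, and it converges almost surely. Also $\eta_nS_n\to0$ almost surely, because $\sum\eta_n^2\mathbb ES_n^2<\infty$. Since $X_n\ge0$, the series $\sum\eta_nX_n$ and the sequence $X_n$ both converge. As $\sum\eta_n=\infty$, the limit of $X_n$ is zero. Finally, $|\theta_t-\theta_n|\le C\eta_n$ on $[n,n+1]$. ∎

### A.6 Nonlinear models

*Proof of Theorem 2(i).* We use Proposition S2 on unit balls centered in $\mathcal O$. Define the lag

$$
e_t=\sup_{|\varphi|\le w}\left|\langle\varphi\rangle_t-\langle\varphi\rangle^{\theta_t}\right|.
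$$

It is bounded by a constant as long as the forces have remained bounded.

Choose $T$ so that the factor $Ce^{-aT}$ in (A.6) is at most $\frac12$. Consider an interval $[t_0,t_0+T]$ with $\theta_{t_0}\in\mathcal O$, and put

$$
G=|\nabla F(\theta_{t_0})|,\qquad M=\max_{t_0\le t\le t_0+T}|\theta_t-\theta_{t_0}|.
$$

For small $\eta$ we have $M\le\frac12$. Compare with the dynamics frozen at $\theta_{t_0}$, using Proposition S1(a), (A.3) and (A.6). Throughout the interval,

$$
e_t\le C(e_{t_0}+M),\qquad|\dot\theta_t+\eta\nabla F(\theta_{t_0})|\le C\eta(e_{t_0}+M),
$$

and at its end $e_{t_0+T}\le\frac12e_{t_0}+CM$. For small $\eta$, it follows that $M\le C\eta(G+e_{t_0})$. The Hessian of $F$ is bounded by (H1), so Taylor's formula and Young's inequality give

$$
F(\theta_{t_0+T})\le F(\theta_{t_0})-\tfrac34\eta TG^2+C\eta e_{t_0}^2,\qquad e_{t_0+T}^2\le\tfrac13e_{t_0}^2+C\eta^2G^2.
$$

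Let $V_t=F(\theta_t)-F_*+\sigma e_t^2$, with $\sigma\in\{\sqrt\eta,1\}$. For small $\eta$, these bounds and (H2) imply

$$
V_{t_0+T}\le V_{t_0}-\tfrac12\eta TG^2-\tfrac12\sigma e_{t_0}^2\le(1-\eta\mu T)V_{t_0}.
$$

With $\sigma=\sqrt\eta$ we have $V_0<F_1-F_*$, so by induction $\theta_{jT}\in\mathcal O$ for every $j$. With $\sigma=1$ we obtain the claim at the times $jT$. The last display also gives $\eta G^2\le CV_{t_0}$. Hence $V_t\le CV_{t_0}$ at intermediate times. ∎

*Proof of Theorem 2(ii).* In this proof, let $\Phi$ be either $F-F_*$ or $((F-F(\theta_0))^+)^3$. Within distance $\frac12$ of $\mathcal O$, both functions have bounded first and second derivatives, and both satisfy $|\nabla\Phi|^2\le C\Phi$. For the first function, this inequality follows by taking a short gradient step and using $F\ge F_*$.

Put $W_n=\Phi(\theta_n)-\eta\nabla\Phi(\theta_n)\cdot\langle u_{\theta_n}\rangle_n$. For $n\le\tau$, Young's inequality and (A.5) give

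$$
|W_n-\Phi(\theta_n)|\le\tfrac12\Phi(\theta_n)+C\eta^2(1+\zeta_n).\tag{A.18}
$$

For $n<\tau$, Taylor's formula, (A.6) and (A.7) give

$$
\mathbb E_nW_{n+1}\le W_n-\eta\nabla\Phi(\theta_n)\cdot\nabla F(\theta_n)+C\eta^2(1+\zeta_n).\tag{A.19}
$$

Take $\Phi=F-F_*$ and let $z_n=\mathbb E[W_n\mathbf 1_{\tau>n}]$. By (A.18), discarding the event $\{\tau=n+1\}$ costs at most $C\eta^2$. So (H2), (A.18) and (A.19) yield $z_{n+1}\le(1-\eta\mu)z_n+C\eta^2$. Iterating and using (A.18) again proves the first bound.

For the second choice of $\Phi$, we have $W_0=0$ and $\nabla\Phi\cdot\nabla F\ge0$. Sum (A.19) up to $n\wedge\tau$ and use (A.18), with $\zeta_{n\wedge\tau}\le\sum_{j\le n}\zeta_j$. This gives $\mathbb E\Phi(\theta_{n\wedge\tau})\le C\eta^2n$ for $n\ge1$. Since $\Phi(\theta_\tau)\ge(F_1-F(\theta_0))^3$, the exit bound follows. ∎

### A.7 Divergence without anchoring

*Proof of Theorem 3.* Call a walker *free* if its exponent $b$ is zero. Call it *trapped* if its exponent is positive and exchange does not connect its level to a free one.

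If the design is not anchored, then at every level at least one of the two types is trapped. There is also a level $k_*$ at which one type is trapped and the other is trapped or free. Indeed, if $r=0$, any level will do. If $r>0$ and $\alpha_1>0$, all auxiliary walkers are trapped and we take $k_*=K$. In the remaining case $\alpha_1=0$ and $\alpha_K<1$, so all physical walkers are trapped and we take $k_*=1$.

*The drift of the parameter.* Define $j_t\in[0,2]$ as follows. It is the mean of $1+f(s_{k_*})$ if the auxiliary walkers at level $k_*$ are free, the mean of $1-f(x_{k_*})$ if the physical ones are free, and $1$ otherwise. When no swap is proposed, a free walker is a Brownian motion. Since $f\ge0$ on one half of the circle and $f\le0$ on the other, there is $\kappa\in(0,1]$, depending only on $r$ and $K$, such that

$$
\mathbb E_n\int_n^{n+1}j_t\,dt\ge\kappa.\tag{A.20}
$$

Choose $\epsilon=c_{k_*}\kappa/4$ in (4).

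The *well* of an auxiliary walker is the interval of radius $\frac18$ around $\frac14$, where $f\ge1-\epsilon$. The well of a physical walker is the corresponding interval around $-\frac14$, where $f\le-1+\epsilon$. Let $\pi_t$ be the sum, over both types, of the fraction of ladders in which a trapped walker has been outside its well by time $t$. Since $|f|\le1$,

$$
\dot\theta_t\ge\eta\left(c_{k_*}j_t-\epsilon-2\pi_t\right).\tag{A.21}
$$

*Escape from the wells.* Start all walkers within distance $\rho<\frac18$ of the centers of their wells, with $\theta_0>0$. Put

$$
m_t=\theta_0/2+\epsilon\eta t,\qquad\tau=\inf\{t:\theta_t\le m_t\}.
$$

Follow a trapped walker through its swaps. Until it leaves its well, and until time $\tau$, its displacement satisfies $dy=-k_ty\,dt+\sqrt2\,dB$ with $k_t\ge cm_t$. The drift of $y^6$ is $-6k_ty^6+30y^4\le Ck_t^{-2}$. By optional stopping, the probability that the walker leaves its well by time $\tau$ is at most

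$$
C\Big(\rho^6+\int_0^\infty m_t^{-2}dt\Big)\le C\Big(\rho^6+\frac1{\eta\theta_0}\Big).\tag{A.22}
$$

*The population dynamics.* Take $\rho$ small and $\theta_0$ large, so that (A.22) gives $\pi_t\le\epsilon$ for $t\le\tau$. By (A.20) and (A.21), for $t\le\tau$,

$$
\theta_t\ge\theta_0-4\epsilon\eta+\epsilon\eta t>m_t.
$$

Thus $\tau=\infty$, which proves (ii).

*Finitely many ladders.* By (A.20) and Azuma's inequality, there is a constant $M$ such that, with probability at least $\frac34$,

$$
c_{k_*}\int_0^tj_{t'}\,dt'\ge3\epsilon t-M\qquad\text{for all }t.
$$

For $\rho$ small and $\theta_0$ large, (A.22) and a union bound show that, with probability at least $\frac34$, $\pi_t=0$ for all $t\le\tau$. On the intersection of these events, (A.21) gives $\theta_t\ge\theta_0-\eta M+2\epsilon\eta t>m_t$ for $t\le\tau$. Hence $\mathbb P(\tau=\infty)\ge\frac12$.

It remains to reach such a state from an arbitrary one. For any fixed $T$, consider the event that no swap occurs on $[0,T]$ and every walker stays within distance $\rho$ of the center of its well throughout $[1,T]$. This event has positive probability for independent Brownian motions. By Girsanov's formula, it also has positive probability for the coupled system. On it, $\theta_T\ge\theta_0-2\eta+\eta(T-1)$. Taking $T$ large and applying the Markov property proves (i). ∎
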